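# No Average Is Safe: Expectigrad Diverges on Strongly Convex Quartics

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectigrad replaces the exponential moving average in Adam's denominator with an arithmetic mean, and thereby solves a convex problem on which Adam diverges. We show that the reverse separation also holds. On $x^2/2+x^4/4$, with exact gradients and no momentum, Expectigrad makes recurring excursions of order $\sqrt t$ from all but countably many initial points, while Adam stays bounded. Changing the weights does not help: every monotone averaging scheme that forgets its initialization fails on exactly one of the two problems. With small bounded noise, we prove almost sure divergence on a suitable quartic for every choice of Expectigrad's hyperparameters, including its momentum. Without momentum, we prove it for a class of strongly convex quartics in every dimension, above a sharp learning rate threshold.

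## 1 Introduction

Most neural networks are trained by adaptive methods, which divide each gradient by the root of an average of past squared gradients. RMSProp (Tieleman & Hinton, 2012) and Adam (Kingma & Ba, 2015) use an exponential moving average (EMA). Reddi et al. (2018) showed that this choice discounts rare, large gradients and can send the iterates in the wrong direction on a convex problem.

A common remedy is to lengthen the memory. Many convergence guarantees take the EMA constant close to 1 or let it tend to 1, together with small or decreasing learning rates (Zou et al., 2019; Massé & Ollivier, 2020; Défossez et al., 2022). Expectigrad (Daley & Amato, 2020) weights the entire history equally and keeps the learning rate constant. Its authors show that it handles every instance of the counterexample, which they name the Reddi Problem. They regard the EMA as the source of the failure and argue against repairs based on clipping.

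Long memory has its own cost. Stale averages have been linked to loss spikes (Shazeer & Stern, 2018; Bai et al., 2025), especially on losses with a quadratic core and steeper walls (Tang et al., 2026). The rigorous results on this feedback mostly describe a restoring force that holds the method near its stability threshold or confines it to a small region (Fong & Yang, 2026; Loh et al., 2026). Those results keep the memory fixed, so they do not cover Expectigrad.

We ask whether Expectigrad has a Reddi Problem of its own: a convex problem on which it diverges and Adam does not. We find that $x^2/2+x^4/4$ is one, and we determine the size of the excursions within a factor of 3 for every sufficiently long memory. It follows that no monotone averaging scheme is robust on both problems. We then extend the divergence to outer momentum and to arbitrary dimension.

## 2 Preliminaries

Arithmetic on vectors is element-wise, and $\|\cdot\|$ is the Euclidean norm. Given $\alpha,\epsilon>0$, $\beta\in[0,1)$ and $v_0=m_0=0$, we study the update

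$$
\begin{aligned}
v_t&=(1-\gamma_t)v_{t-1}+\gamma_tg_t^2, & D_t&=\epsilon+\sqrt{v_t},\\
m_t&=\beta m_{t-1}+(1-\beta)\frac{g_t}{D_t}, & x_t&=x_{t-1}-\frac{\alpha}{1-\beta^t}m_t,
\end{aligned}\tag{1}
$$

where $g_t$ is a gradient estimate at $x_{t-1}$. We call $(\gamma_t)$ an *averaging scheme* if it has the following properties.

**Assumption 1.** The weights $\gamma_t\in(0,1]$ are nonincreasing, $\gamma_2<1$, and $\sum_t\gamma_t=\infty$.

We write $\gamma_\infty=\lim\gamma_t$ and regard $1/\gamma_t$ as the memory length. The divergent sum says that old gradients are eventually forgotten: if $g_t^2\to c$, then $v_t\to c$.

Expectigrad is the case $\gamma_t=1/t$. It actually divides by a count of nonzero gradients, but this count equals $t$ on all trajectories for which we claim divergence. With $\beta=0$, the family also contains RMSProp ($\gamma_t=1-\beta_2$), Adam without momentum ($\gamma_t=\frac{1-\beta_2}{1-\beta_2^t}$), and the schedules $\gamma_t=t^{-c}$, $0<c\le1$, of Shazeer & Stern (2018).

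Our stochastic results use two more assumptions.

**Assumption 2.** $f(x)=\frac12x^\top Hx+Q(x)$ on $\mathbb R^d$, where $H\succ0$ and $Q$ is a convex homogeneous polynomial of degree 4 that is positive away from the origin.

**Assumption 3.** $g_t=\nabla f(x_{t-1})+\xi_t$. The $\xi_t$ are i.i.d., have a density, and satisfy $\|\xi_t\|\le\sigma$. Their support $\Xi$ contains a neighborhood of $0$.

We use the pathwise version of the regret of Daley & Amato (2020), $R(T)=\sum_{t=1}^T\|\nabla f(x_t)\|^2$. On these objectives, *divergence* means that the iterates are unbounded. They may return close to the minimizer between excursions.

## 3 Counterexample

We define the *Quartic Problem* as the minimization, with exact gradients, of

$$
f(x)=\frac{x^2}{2}+\frac{x^4}{4}.\tag{2}
$$

The difficulty arises once the problem is nearly solved. Near the origin the gradients are tiny, so the mean $v_t$ decays and the effective stepsize $\alpha/D_t$ rises. If $\alpha>2\epsilon$, it eventually passes 2 and the iterates start to oscillate outward. The quartic term then accelerates the oscillation, while a long average barely reacts. The denominator catches up only when a single gradient is comparable to the whole history, and at that point the step has length of order $\alpha/\sqrt{\gamma_t}$.

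**Theorem 1.** *(Divergence on the Quartic Problem.) Let $\beta=0$ and $0<2\epsilon<\alpha\le1$. There is $\bar\gamma>0$, depending only on $\alpha$ and $\epsilon$, such that every averaging scheme with $\gamma_\infty<\bar\gamma$ satisfies*

$$
\frac{\alpha}{3}\le\limsup_{t\to\infty}\sqrt{\gamma_t}\,|x_t|\le\alpha
$$

*on (2) for all but countably many $x_0$. In particular, from these initial points Expectigrad has $|x_T|\ge\frac\alpha4\sqrt T$ and $\frac1TR(T)\ge(\frac{\alpha}{4})^6T^2$ for infinitely many $T$.*

Appendix B contains the proof. Its main step shows that, once $|x_t|$ turns from decreasing to increasing, it cannot turn back without an excursion of this size. The exceptional trajectories land exactly on the minimizer or on a repelling two-cycle.

The threshold $\alpha=2\epsilon$ is sharp, because for $\alpha<2\epsilon$ every step near the origin is a contraction. Expectigrad's default values have $\alpha/\epsilon=10^5$.

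Unbounded gradients are needed only to make the excursions grow without limit. If we continue $f$ linearly outside $[-B,B]$, it becomes Lipschitz continuous and Lipschitz smooth. Expectigrad still leaves $[-B,B]$ from all but countably many initial points, however large $B$ is. This is consistent with the regret bound of Daley & Amato (2020), which requires $\alpha\le\epsilon/L$ for the smoothness constant $L$.

## 4 Comparison with related methods

We now examine whether a different average, or the addition of momentum, avoids this failure.

### 4.1 Short and long memory

The Reddi Problem has an integer period $N\ge2$ and a constant $C>N-1$. Its gradients are $g_t=C$ when $N$ divides $t$, and $g_t=-1$ otherwise. The correct behavior is $x_t\to-\infty$. One might hope that some memory between the EMA and the arithmetic mean handles both problems, but none does.

**Theorem 2.** *(No Averaging Scheme Solves Both Problems.) Let $\beta=0$ and $0<2\epsilon<\alpha\le1$, and fix an averaging scheme.*

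*(a) If $\gamma_\infty>0$, every trajectory on the Quartic Problem is bounded. On the Reddi Problem with $C=N$ and $N$ sufficiently large, $x_t\to+\infty$.*

*(b) If $\gamma_\infty=0$, then $x_t\to-\infty$ on every instance of the Reddi Problem. On the Quartic Problem, the iterates are unbounded for all but countably many $x_0$.*

The statements about the Reddi Problem are simple extensions of those by Reddi et al. (2018) and Daley & Amato (2020). The new content is that the condition which secures one problem forfeits the other. The next result covers two methods outside the family (1).

**Proposition 1.** *(Methods That Remain Bounded.)*

*(a) Adam with $\beta_1^2<\beta_2<1$ has bounded iterates on $ax^2/2+bx^4/4$ for all $a,b>0$, under any bounded gradient noise.*

*(b) Let $\beta=0$, $\gamma_t=1/t$ and $\alpha\le1$, and replace $D_t$ by $\epsilon+\max_{j\le t}\sqrt{v_j}$. Then $x_t\to-\infty$ on every instance of the Reddi Problem, and every trajectory on the Quartic Problem is bounded.*

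Both results are proved in Appendix C. The running maximum is the device used by AMSGrad (Reddi et al., 2018). It therefore provides a form of robustness that no averaging scheme provides alone.

### 4.2 Outer momentum

Expectigrad applies momentum after normalization, as does LaProp (Ziyin et al., 2020). Momentum raises the largest stable stepsize by the factor $\frac{1+\beta}{1-\beta}$. However, the arithmetic mean keeps decaying until it reaches the new threshold.

**Theorem 3.** *(Divergence for All Hyperparameters.) For every $\beta\in[0,1)$ there is $\alpha_0>0$ with the following property. Let $\alpha,\epsilon>0$, and let $f(x)=ax^2/2+bx^4/4$ with*

$$
a>\frac{2(1+\beta)\epsilon}{(1-\beta)\alpha},\qquad 0<b\le\frac{a\alpha_0^2}{\alpha^2}.
$$

*There is $\sigma_0>0$ such that, under Assumption 3 with $\sigma\le\sigma_0$ and from every $x_0$, Expectigrad has $\limsup_T\frac1TR(T)=\infty$ almost surely.*

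See Appendix D for the proof. At the defaults $\alpha=10^{-3}$, $\beta=0.9$, $\epsilon=10^{-8}$, the theorem applies to every curvature $a>3.8\times10^{-4}$ and every sufficiently small $b>0$. Adam with its own defaults stays bounded on the same problems, by Proposition 1.

### 4.3 The edge of stability

Cohen et al. (2022) observed that adaptive methods drift to their stability threshold. Fong & Yang (2026) prove such a feedback on classes of quadratics and, for RMSProp, on a class of functions with bounded Hessian. Loh et al. (2026) prove that RMSProp on a positive-definite quadratic enters a region of radius proportional to $\alpha$.

Closest to our setting, Tang et al. (2026) find empirically that steep walls around a quadratic core produce spikes when $\beta_2$ is large. Theorem 1 proves this without momentum for the simplest such loss, and shows that the spikes have size $\Theta(\alpha/\sqrt{1-\beta_2})$. It does not locate their phase boundary.

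For gradient descent with a fixed stepsize, higher derivatives are known to decide whether oscillations beyond the threshold are stable (Chen & Bruna, 2023). Our task is to show that adaptation cannot stabilize the unstable case. Earlier failures on rapidly growing objectives were driven by Gaussian noise (Roberts & Tweedie, 1996) or large multiplicative noise (Faw et al., 2023). Here the noise is absent or arbitrarily small and bounded.

## 5 Divergence analysis

In higher dimensions, each coordinate has its own denominator and several directions can become unstable together. These extra degrees of freedom do not prevent divergence.

**Theorem 4.** *(Divergence in Every Dimension.) Let $f$ satisfy Assumption 2, let $\beta=0$, and suppose that $\alpha\lambda_{\max}(H)>2\epsilon$. There is $\sigma_0>0$ such that, under Assumption 3 with $\sigma\le\sigma_0$ and from every $x_0$, Expectigrad has $\limsup_T\frac1TR(T)=\infty$ almost surely.*

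The proof appears in Appendix E. On a bounded trajectory, every limiting value of the denominator must be large enough to make the minimizer linearly stable, at least marginally. We show that such a trajectory also spends almost all of its time very near the minimizer. Its gradients are then too small to sustain that denominator.

The class includes $\frac12\|Ax\|_2^2+\lambda\|Ax\|_4^4$ for every $\lambda>0$ and every $A$ of full column rank. The threshold is again sharp. If $\alpha\lambda_{\max}(H)<2\epsilon$, the usual descent inequality gives $f(x_t)\le f(x_{t-1})-c\|\nabla f(x_{t-1})\|^2+C\sigma^2$ near the origin. Trajectories that start there consequently stay there when $\sigma$ is small.

## 6 Conclusion

The slow adaptation that protects Expectigrad on the Reddi Problem makes it diverge on strongly convex quartics. Within the family (1) without momentum, every choice of memory accepts one of these two failures, while a running maximum avoids both.

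Our results are asymptotic and concern constant learning rates. Since $v_t\ge g_1^2/t$, the minimizer of (2) cannot become linearly unstable before step $4g_1^2/\alpha^2$, so the effect may be absent from a finite training run. With momentum or in higher dimensions, our proofs require some noise and give no growth rate. Both restrictions remain to be removed.

## References

- Bai, Z., et al. (2025). Adaptive preconditioners trigger loss spikes in Adam. arXiv:2506.04805.
- Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.
- Chen, L., & Bruna, J. (2023). Beyond the edge of stability via two-step gradient updates. *ICML*.
- Cohen, J., et al. (2022). Adaptive gradient methods at the edge of stability. arXiv:2207.14484.
- Daley, B., & Amato, C. (2020). Expectigrad: Fast stochastic optimization with robust convergence properties. arXiv:2010.01356.
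- Défossez, A., Bottou, L., Bach, F., & Usunier, N. (2022). A simple convergence proof of Adam and Adagrad. *TMLR*.
- Faw, M., Rout, L., Caramanis, C., & Shakkottai, S. (2023). Beyond uniform smoothness: A stopped analysis of adaptive SGD. *COLT*.
- Fong, Y., & Yang, H. (2026). Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638.
- Kingma, D., & Ba, J. (2015). Adam: A method for stochastic optimization. *ICLR*.
- Litman, E. (2026). The origin of edge of stability. arXiv:2604.20446.
- Loh, K., Mireles James, J., Tao, M., & Xu, Z. (2026). The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078.
- Massé, P.-Y., & Ollivier, Y. (2020). Convergence of online adaptive and recurrent optimization algorithms. arXiv:2005.05645.
- Payne, L., & Sattinger, D. (1975). Saddle points and instability of nonlinear hyperbolic equations. *Israel J. Math.* 22.
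- Reddi, S., Kale, S., & Kumar, S. (2018). On the convergence of Adam and beyond. *ICLR*.
- Roberts, G., & Tweedie, R. (1996). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli* 2.
- Shazeer, N., & Stern, M. (2018). Adafactor: Adaptive learning rates with sublinear memory cost. *ICML*.
- Tang, G., Chen, H., & Liu, Z. (2026). Beyond quadratic loss: The stability phase diagram of Adam. arXiv:2609.18314.
- Tieleman, T., & Hinton, G. (2012). Lecture 6.5: RMSProp. *Neural Networks for Machine Learning*.
- Ziyin, L., Wang, Z., & Ueda, M. (2020). LaProp: Separating momentum and adaptivity in Adam. arXiv:2002.04839.
- Zou, F., Shen, L., Jie, Z., Zhang, W., & Liu, W. (2019). A sufficient condition for convergences of Adam and RMSProp. *CVPR*.

## Appendix A. Lemmas from Assumptions 2–3

These lemmas are used only for Theorems 3 and 4, so $\gamma_t=1/t$ here. Let $\mathcal B$ be the event that $(v_t)$ is bounded. The components of $v_T$ sum to at most $2\sigma^2+\frac2T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2$. Both theorems therefore reduce to showing that $\mathbb P(\mathcal B)=0$.

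Set $x_{-1}=x_0$ and $\tilde\beta_t=\frac{\beta-\beta^t}{1-\beta^t}\in[0,\beta]$. Eliminating $m_t$ from (1) gives

$$
x_t=(1+\tilde\beta_t)x_{t-1}-\tilde\beta_tx_{t-2}-(1-\tilde\beta_t)\alpha g_t/D_t.\tag{3}
$$

Thus the state $Z_t=(x_t,x_{t-1},v_t)$ satisfies $Z_t=\Phi_t(Z_{t-1};\xi_t)$. The maps $\Phi_t$ converge uniformly on compact sets to the *frozen* map $\Phi(x,x^-,v;\xi)=(x^+,x,v)$, where

$$
x^+=(1+\beta)x-\beta x^--P(\nabla f(x)+\xi),\qquad P=P(v)=\operatorname{diag}\Big(\frac{(1-\beta)\alpha}{\epsilon+\sqrt v}\Big).\tag{4}
$$

A *trap* for $P$ is a nonempty compact set of pairs $(x,x^-)$ that (4) maps into itself for every $\xi\in\Xi$. Since $P$ is invertible, two steps of (4) with noise in $\Xi$ can reach every pair in a neighborhood of the noise-free outcome. We call this property *two-step reachability*.

**Lemma 1.** *On $\mathcal B$, the iterates are bounded.*

**Lemma 2.** *Let $\Omega$ be the set of limit points of $(Z_t)$. Almost surely on $\mathcal B$, every nonempty fiber $\Omega_v=\{(x,x^-):(x,x^-,v)\in\Omega\}$ is a trap for $P(v)$. Moreover, every weak limit point of $\frac1T\sum_{t<T}\delta_{Z_t}$ is invariant for the frozen Markov chain.*

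**Lemma 3.** *Suppose that $H\succ4\beta P^{-1}$ and that $K$ is a trap for $P$. Then $(0,0)\in K$ and $H\preceq2(1+\beta)P^{-1}$.*

Lemma 2 uses standard ideas from stochastic approximation (Benaïm, 1999). Lemma 3 adapts the potential-well method of Payne & Sattinger (1975). Its energy is related to the variational description of two-cycles by Litman (2026).

### A.1 Proof of Lemma 1

Assumption 2 gives $\|\nabla f(x)\|\ge c\|x\|^3$, and $D_t$ is bounded on $\mathcal B$. By (3), there is a finite $B>0$ such that $\|x_{t-1}\|\ge\max(B,\|x_{t-2}\|)$ implies $\|x_t\|\ge2\|x_{t-1}\|$. An unbounded trajectory meets this condition at some time and then at all later times. The resulting exponential growth contradicts $g_t^2\le tv_t$. ∎

### A.2 Proof of Lemma 2

Fix countable bases for the state space and the noise space. By the conditional Borel–Cantelli lemma, the following holds almost surely for all basic sets $U$ and $I$ with $I\cap\Xi\ne\emptyset$. If $Z_{t-1}\in U$ infinitely often, then $(Z_{t-1},\xi_t)\in U\times I$ infinitely often.

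Let $Z\in\Omega$ and $\xi\in\Xi$, and let $V$ be a neighborhood of $\Phi(Z;\xi)$. Choose basic sets $U\ni Z$ and $I\ni\xi$ with $\Phi_t(U;I)\subset V$ for all large $t$. Then $V$ is visited infinitely often, so $\Phi(Z;\xi)\in\Omega$. Compactness follows from Lemma 1.

For a continuous, compactly supported $\psi$, the bounded martingale differences $\psi(Z_t)-\mathbb E[\psi(Z_t)\mid Z_0,\dots,Z_{t-1}]$ average to zero almost surely. On a bounded trajectory, the conditional expectation equals $\mathbb E_\xi\psi(\Phi(Z_{t-1};\xi))+o(1)$. Applying this to a countable dense family of test functions proves invariance. ∎

### A.3 Proof of Lemma 3

Write $s=x+x^-$, and define

$$
E(x)=(1+\beta)x^\top P^{-1}x-f(x),\qquad J(x,x^-)=E(x)+\tfrac\beta2s^\top P^{-1}s.
$$

A noise-free step has $s^+=x^++x=P\nabla E(x)-\beta s$. Since $E$ is even and $Q$ is convex,

$$
E(x^+)=E(x-s^+)\le E(x)-\langle\nabla E(x),s^+\rangle+(s^+)^\top\big((1+\beta)P^{-1}-\tfrac12H\big)s^+.
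$$

Substitute $\nabla E(x)=P^{-1}(s^++\beta s)$ and apply Young's inequality to the cross term. This gives

$$
J(x^+,x)\le J(x,x^-)-\tfrac12(s^+)^\top(H-4\beta P^{-1})s^+.\tag{5}
$$

At a critical point $y$ of $E$, the identity $\langle\nabla E(y),y\rangle=0$ and homogeneity give

$$
E(\theta y)=(2\theta^2-\theta^4)Q(y)\quad\text{for all real }\theta.\tag{6}
$$

Take a minimizer of $J$ on $K$. Its noise-free successors are also minimizers, so by (5) they all have $s=0$. Hence $K$ contains a minimizer $(y,-y)$ with $\nabla E(y)=0$, which returns to itself in two steps. By two-step reachability, $K$ contains a neighborhood of this pair. Thus $y$ is a local minimizer of $E$.

If $y\ne0$, then (6) has a strict maximum at $\theta=1$, which is impossible. So $y=0$ and $\nabla^2E(0)\succeq0$. ∎

## Appendix B. Proof of Theorem 1

**Upper bound.** Each step points toward the origin and has length at most $\alpha/\sqrt{\gamma_t}$. Therefore

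$$
|x_t|\le\max\big(|x_{t-1}|,\alpha/\sqrt{\gamma_t}\big).\tag{7}
$$

If $|x_t|\le\alpha/\sqrt{\gamma_t}$ holds once, it holds from then on. Otherwise $x_t$ never changes sign and converges monotonically to a nonzero limit. But then the steps also converge to a nonzero limit, which is impossible.

**Lower bound.** Suppose that $x_t\ne0$ for all $t$ and that $\limsup\sqrt{\gamma_t}|x_t|<\alpha/3$. We will show that the trajectory lands exactly on a two-cycle. Define

$$
z_t=x_{t-1}^2,\qquad w_t=2D_t/\alpha,\qquad e_t=1+z_t-w_t,\qquad G(z)=z(1+z)^2.
$$

Then $x_t=x_{t-1}(1-2(1+z_t)/w_t)$, and so

$$
z_{t+1}-z_t=\ell_te_t,\qquad v_{t+1}-v_t=\gamma_{t+1}\big(G(z_{t+1})-v_t\big),\tag{8}
$$

where $\ell_t=4z_t(1+z_t)/w_t^2>0$. Let $W(v)=2(\epsilon+\sqrt v)/\alpha$ and $\varphi=W\circ G$. For $x\ge0$,

$$
1+x^2-\varphi(x^2)=\tfrac2\alpha\big[(\tfrac\alpha2-x)(1+x^2)-\epsilon\big].
$$

The bracket is positive at $0$ and negative at $\alpha/2$, and its derivative is $-1+\alpha x-3x^2<0$. Hence $\varphi(z)-(1+z)$ is strictly increasing and has a unique zero $z_*\in(0,\frac14)$. Set $w_*=1+z_*$.

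**Step 1: for all large $t$,**

$$
w_{t+1}\le3w_t\qquad\text{and}\qquad z_t<\tfrac32w_t.\tag{9}
$$

For large $t$, our supposition and the monotonicity of $\gamma_t$ give $\sqrt{\gamma_t}|x_t-x_{t-1}|\le2\alpha/3$. Equivalently, $\sqrt{\gamma_t}|g_t|\le\frac23D_t$. Combining this with $D_t\le D_{t-1}+\sqrt{\gamma_t}|g_t|$ proves the first inequality.

If $z_t\ge\frac32w_t$ at a late time, then $z_{t+1}\ge4z_t\ge\frac32w_{t+1}$. By induction $z_t$ grows exponentially. Since $\gamma_tx_t^2$ is bounded, this makes $\gamma_t$ summable, contrary to Assumption 1.

**Step 2: either $e_t<0$ for all large $t$, or $e_t\ge0$ for all large $t$.**

Suppose that $e_{s-1}<0\le e_s$, where $s$ is so large that (9) and $\gamma_t\le\bar\gamma$ hold for all $t\ge s$. Then

$$
w_s\le1+z_s<1+z_{s-1}<w_{s-1}.
$$

The average has decreased, so $G(z_s)\le v_s$. It follows that $\varphi(z_s)\le w_s\le1+z_s$, and hence $z_s\le z_*$.

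Let $v_c=(\alpha/2-\epsilon)^2$, $V_t=\max(v_t,v_c)$ and $\bar w_t=W(V_t)=\max(w_t,1)$. Note that $\bar w_s\le1+z_s\le\frac54$. We prove by induction on $t\ge s$ that

$$
z_s\le\dots\le z_t\le11\qquad\text{and}\qquad\bar w_t\le\bar w_s+\frac{z_t-z_s}{11}.\tag{10}
$$

Assume (10) at time $t$. Then $e_t\ge\frac12(z_t-z_s)\ge0$, so $\Delta=z_{t+1}-z_t\ge0$. Also $w_t\le\frac94$, so (9) gives $z_{t+1}<\frac{81}{8}<11$. It remains to prove that $\bar w_{t+1}-\bar w_t\le\Delta/11$.

We may assume $V_{t+1}>V_t$, which forces $G(z_{t+1})>v_c$. The number $v_t$ is a convex combination of $v_s,G(z_{s+1}),\dots,G(z_t)$, each of which is at least $G(z_s)$. Therefore

$$
V_{t+1}-V_t\le\bar\gamma\big(G(z_{t+1})-G(z_s)\big).
$$

Let $c=\frac12G^{-1}(v_c)$, so that $z_{t+1}>2c$. There are two cases.

- If $z_t\le c$, then $\Delta\ge c$, and so $z_{t+1}-z_s\le11\Delta/c$.
- If $z_t>c$, then $w_t\le1+z_t\le12$ gives $\ell_t\ge c/3$. Thus $z_t-z_s\le2e_t\le6\Delta/c$.

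In both cases $z_{t+1}-z_s\le(1+11/c)\Delta$. Now $G$ is Lipschitz on $[0,11]$ and $W$ is Lipschitz on $[v_c,\infty)$. Hence $\bar w_{t+1}-\bar w_t\le C\bar\gamma\Delta$, where $C$ depends only on $\alpha$ and $\epsilon$. Choosing $\bar\gamma\le1/(11C)$ completes the induction. In particular, $e_t\ge0$ for all $t\ge s$.

**Step 3: $(z_t,w_t)\to(z_*,w_*)$.**

By Step 2, $z_t$ is eventually monotone. Suppose that $z_t\to\infty$. Then $e_t\ge0$ for large $t$, so both $v_{t-1}$ and $v_t$ are at most $(1+z_t)^2$. Once $z_t\ge3$,

$$
v_t-v_{t-1}\ge\gamma_t(z_t-1)(1+z_t)^2\ge\tfrac12\gamma_tv_t^{3/2}.
$$

For an increasing positive sequence, $\sum_t(v_t-v_{t-1})v_t^{-3/2}$ converges by comparison with an integral. This contradicts $\sum\gamma_t=\infty$.

Thus $z_t$ has a finite limit $z$, and $e_t\to1+z-\varphi(z)$. If $z=0$, this limit is positive, so the positive sequence $z_t$ eventually increases. That is a contradiction. Hence $z>0$ and $\ell_t$ has a positive limit. Now (8) gives $e_t\to0$, so $z=z_*$.

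**Step 4: the limit is attained in finite time.**

Write

$$
w_{t+1}-w_t=\theta_t\big(\varphi(z_{t+1})-w_t\big),\qquad\theta_t=\gamma_{t+1}\frac{\sqrt{G(z_{t+1})}+\sqrt{v_t}}{\sqrt{v_{t+1}}+\sqrt{v_t}}\to\gamma_\infty.
$$

Since $\varphi(z)-z$ is increasing, we can also write $\varphi(z_{t+1})-w_*=\kappa_t(z_{t+1}-z_*)$ with $1\le\kappa_t\to\varphi'(z_*)$. Put $\omega_t=w_t-w_*$. Then $z_{t+1}-z_*=\omega_t+(1+\ell_t)e_t$, and

$$
\begin{aligned}
\omega_{t+1}&=\big(1+\theta_t(\kappa_t-1)\big)\omega_t+\theta_t\kappa_t(1+\ell_t)e_t,\\
e_{t+1}&=(1-\theta_t\kappa_t)(1+\ell_t)e_t-\theta_t(\kappa_t-1)\omega_t.
\end{aligned}
$$

The triangle inequality yields

$$
|\omega_{t+1}|+|e_{t+1}|\ge|\omega_t|+(1+\ell_t)(1-2\theta_t\kappa_t)|e_t|.
$$

Decrease $\bar\gamma$ so that $(1+4z_*/w_*)(1-2\bar\gamma\varphi'(z_*))>1$. Then $|\omega_t|+|e_t|$ is eventually nondecreasing. It also tends to zero, so $z_t=z_*$ for all large $t$.

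**Step 5: the exceptional set is countable.**

We have shown that the lower bound can fail only if $x_t\in\{0,\pm\sqrt{z_*}\}$ for some $t$. If $x_0\ne0$, then $v_t>0$ for all $t\ge1$, because $\gamma_2<1$. Hence $x_t$ is a real-analytic function of $x_0$ on each open half-line. It is not constant, because $|x_t-x_0|\le\alpha\sum_{j\le t}\gamma_j^{-1/2}$. Each of its level sets is therefore countable, and so is their union over $t$.

Finally, the regret bound follows from $R(T)\ge x_T^6$. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 1

**Theorem 2(a).** Boundedness follows from (7). On the Reddi Problem with $C=N$, we always have $v_t\le N^2$. At the $j$-th step after a large gradient, $v_t\le1+N^2(1-\gamma_\infty)^j$. For large $N$, this is at most 4 whenever $N/2\le j<N$.

In each period, the small gradients therefore move the iterate to the right by at least $\frac N3\cdot\frac{\alpha}{\epsilon+2}$. The large gradient moves it to the left by at most $\alpha/\sqrt{\gamma_\infty}$. For large $N$, the net displacement is at least a positive constant. The steps are bounded, so $x_t\to+\infty$. ∎

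**Theorem 2(b).** On the Reddi Problem, $\epsilon\le D_t\le\epsilon+C$ and $|v_t-v_{t-1}|\le\gamma_tC^2\to0$. The variation of $D_t$ within a period therefore tends to zero. The displacement over a period is at most

$$
-\frac{\alpha(C-N+1)}{\epsilon+C}+o(1),
$$

so $x_t\to-\infty$. The other claim follows from Theorem 1. ∎

**Proposition 1(a).** By Cauchy–Schwarz and $\beta_1^2<\beta_2<1$, Adam's steps are bounded by some $S$. Its momentum is a positive multiple of $\sum_{j=0}^{t-1}\beta_1^jg_{t-j}$. If the noise is bounded by $\sigma$ and $x_{t-1}\ge0$, this sum is at least

$$
f'(x_{t-1})-\sigma-\sum_{j\ge1}\beta_1^j\big(f'(jS)+\sigma\big).
$$

The series converges, so the momentum is positive once $x_{t-1}$ exceeds some constant $B$. By symmetry, every step taken outside $[-B,B]$ points inward. Hence $|x_t|\le\max(|x_0|,B+S)$. ∎

**Proposition 1(b).** On the Reddi Problem the denominator converges, so the proof of Theorem 2(b) applies. On the Quartic Problem, use the notation of Appendix B with the new denominator.

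Since $w_t$ is now nondecreasing, $e_t<0$ implies $e_{t+1}<0$, and then $z_t$ is bounded. Otherwise $e_t\ge0$ for all $t$. In that case $z_t$ and $v_t$ are nondecreasing from the start, so the maximum has no effect. The first paragraph of Step 3 then rules out $z_t\to\infty$. ∎

## Appendix D. Proof of Theorem 3

Divide $x$ and $\alpha$ by $\sqrt{a/b}$, and divide the gradients, $\epsilon$ and $\sigma$ by $a\sqrt{a/b}$. This reduces the theorem to $a=b=1$, with $\alpha\le\alpha_0$ and

$$
g_c:=\frac{(1-\beta)\alpha}{2(1+\beta)}-\epsilon>0.
$$

We will choose $\alpha_0\le1$ and $\sigma_0\le\alpha$. Write $k$ for the scalar $P(v)$, and let $k_c=2(1+\beta)>4\beta$.

Suppose that some trajectory in $\mathcal B$ satisfies the conclusions of Lemma 2. By Lemma 3, every state in $\Omega$ has $k\le k_c$. Equivalently,

$$
\liminf_{t\to\infty}\sqrt{v_t}\ge g_c.\tag{11}
$$

**Step 1: $\Omega$ contains a state $(0,0,v)$.**

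Let $u_t=g_t/D_t$ and $S_t=tv_t$. For $t\ge2$, we have $u_t^2/t\le(S_t-S_{t-1})/S_t\le\log(S_t/S_{t-1})$. With $U_t=(1-\beta)\sum_{j\le t}\beta^{t-j}u_j^2$, it follows that

$$
\sum_{t\le T}\frac{U_t}{t}\le\sum_{t\le T}\frac{u_t^2}{t}\le\log T+O(1).
$$

Thus $\liminf U_t\le1$. Both $m_t^2$ and $(1-\beta)u_t^2$ are at most $U_t$. Passing to a limit, and using $k\le4$ and $\sigma\le\alpha$, we obtain a state in $\Omega$ with

$$
|x-x^-|\le\alpha,\qquad k|f'(x^-)|\le5\alpha.\tag{12}
$$

If $k>4\beta$, Lemma 3 proves the claim. In the remaining cases, we show that the noise-free frozen orbit of this state tends to $(0,0)$. This suffices because $\Omega$ is closed and invariant.

First consider small $k$, and let $\mathcal E=kf(x)+\frac\beta2(x-x^-)^2$. If $kf''\le1-\beta$ between $x$ and $x^+$, Taylor's theorem and Young's inequality give

$$
\mathcal E^+\le\mathcal E-\tfrac{1-\beta}{2}(x^+-x)^2.
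$$

Suppose that $k\le\theta$ and $k\mathcal E\le\theta$. Then $kx^2\le2\sqrt\theta$ and

$$
\sqrt k\,|x^+|\le\sqrt k\,|x|(1+k+kx^2)+\sqrt{2\theta}.
$$

So the condition on $f''$ holds when $\theta=\theta(\beta)$ is small. It then holds at every later step, since $\mathcal E$ does not increase. The steps tend to zero, and (4) gives $x\to0$. For the state (12), we have $|x|\le(5/k)^{1/3}+1$ and hence $k\mathcal E=O(k^{2/3})$. This settles all $k$ below some $k_0=k_0(\beta)>0$.

Now let $k\in[k_0,4\beta]$. The linearization at the origin has characteristic polynomial

$$
\lambda^2-(1+\beta-k)\lambda+\beta,\tag{13}
$$

whose roots lie in the open unit disc for $0<k<k_c$. By compactness, one neighborhood of the origin lies in its basin of attraction for all $k\in[k_0,4\beta]$. The state (12) lies in this neighborhood if $\alpha_0=\alpha_0(\beta)$ is small enough.

**Step 2: choice of constants.**

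Choose $r>0$ with $r+r^3<g_c/2$, and choose $k_1\in(k_c/(1+r^2),k_c)$. Let $\lambda_1,\lambda_2$ be the roots of (13), and define

$$
\Gamma=\sup_{0<k\le k_1}\frac{k}{(1-|\lambda_1|)(1-|\lambda_2|)}.
$$

For small $k$, both roots lie in $[0,1)$ and the ratio equals 1. Continuity then gives $\Gamma<\infty$. For $0<k\le k_1$, every bounded solution $(y_j)_{j\le0}$ of

$$
y_j=(1+\beta-k)y_{j-1}-\beta y_{j-2}-kh_j\tag{14}
$$

satisfies $|y_0|\le\Gamma\sup_j|h_j|$, by summing the two geometric series. Finally, choose $\rho\in(0,r)$ and $\sigma_0<g_c/2$ such that $\Gamma(\rho^3+\sigma_0)<\rho$.

**Step 3: the trajectory leaves the origin at an unstable stepsize.**

By Step 1, there are times $s_n\to\infty$ with $(x_{s_n},x_{s_n-1})\to(0,0)$. Whenever $|x_{t-1}|\le r$, we have $|g_t|\le r+r^3+\sigma_0<g_c$. By (11), the trajectory cannot stay in $[-r,r]$ forever, and $P(v_t)$ increases at every late step taken from this interval.

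Let $\tau_n'\le\tau_n$ be the first times after $s_n$ at which $|x_t|$ exceeds $\rho$ and $r$, respectively. Pass to a subsequence along which $P(v_{\tau_n'})\to k'>0$ and the trajectory segments ending at $\tau_n'$ converge. If $\tau_n'-s_n$ stays bounded, extend the limiting segment backward by zeros.

We obtain a bounded solution of (14) with parameter $k'$, in which $|y_0|\ge\rho$ and $|h_j|\le\rho^3+\sigma_0$. By Step 2, this forces $k'>k_1$.

Since $P(v_t)$ increases up to time $\tau_n$, any limit point of $Z_{\tau_n}$ has $k>k_1$ and $|x|\ge r\ge|x^-|$. For every state with $k>k_1$ and $|x|\ge\max(r,|x^-|)$, a noise-free frozen step gives

$$
|x^+|\ge\big(k_1(1+r^2)-1-2\beta\big)|x|.
$$

The factor exceeds 1, so the orbit grows geometrically. This contradicts the compactness and invariance of $\Omega$. Hence $\mathbb P(\mathcal B)=0$. ∎

## Appendix E. Proof of Theorem 4

Here the frozen recursion is $x^+=x-P(\nabla f(x)+\xi)$. Let $\mathcal O_r=\{x:\|H^{1/2}x\|\le r\}$. The entries of $P$ may have very different sizes, so we need an escape estimate that is uniform in $P$.

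**Lemma 4.** *For every $r>0$ there is $\sigma_0>0$ with the following property. Let $P$ be diagonal with $0\prec P\preceq2H^{-1}$. If a frozen path starts at $0$, uses noise of norm at most $\sigma_0$, and leaves $\mathcal O_r$, then some point on it has an unbounded noise-free orbit.*

*Proof.* Suppose that there are counterexamples with noise levels $\sigma_n\to0$ and matrices $P_n$. Pass to a subsequence with $P_n\to P\succeq0$. We may decrease $r$, since the paths remain counterexamples. Stop the $n$-th path at its first exit time $\tau$. The constants $c,C$ below do not depend on $n$, $r$ or $\rho$.

**Step 1: the exit takes a bounded time.** Put $p=H^{1/2}x$ and $M_n=H^{1/2}P_nH^{1/2}$, so that $0\prec M_n\preceq2I$. The recursion becomes

$$
p^+=p-M_n\big(p+F(p)+H^{-1/2}\xi\big).
$$

Here $F$ is the gradient of $Q(H^{-1/2}p)$. It is a homogeneous cubic map with $\langle F(p),p\rangle\ge c\|p\|^4$.

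Let $\Pi_n$ be the spectral projection of $M_n$ for the eigenvalues that tend to 2. The other eigenvalues $k$ stay away from 2, so $k/(1-|1-k|)$ is bounded for them. Summing geometric series gives

$$
\|(I-\Pi_n)p_t\|\le C\Big(\max_{j<t}\|p_j\|^3+\sigma_n\Big).\tag{15}
$$

Let $A_t=\max_{j\le t}\|\Pi_np_j\|$. If $Cr^2\le\frac12$, then (15) implies

$$
\max_{j\le t}\|p_j\|\le2A_t+2C\sigma_n\qquad(t\le\tau).\tag{16}
$$

Fix $\rho\in(0,r/4)$ and take $n$ large. By (16), there is a first time $s\le\tau$ with $A_s\ge\rho$, and $\|p_{s-1}\|\le3\rho$.

Suppose that $s\le t<\tau$ and that $q=\Pi_np_t$ has norm $A_t$, as is the case at $t=s$. Then (15) and (16) give $\|p_t-q\|\le C\|q\|^3$. Also $\Pi_np_{t+1}=-q-2\Pi_nF(p_t)+o(1)$ as $n\to\infty$, uniformly in $t$. Taking the inner product with $-q/\|q\|$ yields

$$
\|\Pi_np_{t+1}\|\ge\|q\|+2c\|q\|^3-C\|q\|^5-o(1)\ge\|q\|+\tfrac c2\rho^3,
$$

provided that $r$ is small and $n$ is large. By induction, this holds until the exit. So for all large $n$, the path visits $\mathcal O_{3\rho}$ at most $2+2r/(c\rho^3)$ steps before it exits.

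**Step 2: the limiting orbit is unbounded.** Shift each exit time to 0. Extend the path backward by zeros and forward without noise. A diagonal subsequence converges to a two-sided orbit $y_{j+1}=y_j-P\nabla f(y_j)$ with $y_0\ne0$. By Step 1, $\inf_{j\le0}\|y_j\|=0$.

Coordinates with $P_{ii}=0$ are constant along this orbit, so they vanish. On the remaining coordinates, $P$ is positive definite and $f$ still satisfies Assumption 2. There, (5) with $\beta=0$ shows that $E(y_j)$ is nonincreasing. Hence $E(y_0)\le0$.

Suppose that the forward orbit is bounded. Then (5) gives $P\nabla E(y_j)=y_{j+1}+y_j\to0$, so all its limit points are critical. By (6), $E=Q\ge0$ at critical points. Therefore $E(y_j)=0$ for all $j\ge0$, and (5) makes $y_0$ itself critical. This gives $0=E(y_0)=Q(y_0)>0$, a contradiction.

**Step 3: the escape transfers to $P_n$.** Let $x,x',x''$ be consecutive noise-free iterates for any symmetric preconditioner. Symmetry and convexity give

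$$
\langle x''-x',\nabla f(x)\rangle=\langle\nabla f(x'),x'-x\rangle\ge f(x')-f(x).
$$

Suppose that $\|x\|\ge1$ and $\|x'\|\ge K\|x\|$, where $K$ is large. The right side is then at least $c\|x'\|^4$, while $\|\nabla f(x)\|\le C\|x'\|^3/K^3$. For some $K>1$ depending only on $f$, it follows that $\|x''\|\ge K\|x'\|$. By induction, the orbit is unbounded.

The limiting orbit is unbounded and satisfies $\|P\nabla f(y_j)\|\ge c\|y_j\|^3$. So some $j\ge0$ has $\|y_j\|>1$ and $\|y_{j+1}\|>K\|y_j\|$. For large $n$, the same inequalities hold on the noise-free $P_n$-orbit of the exit point. That orbit is therefore unbounded, contrary to the choice of the counterexamples. ∎

*Proof of Theorem 4.* Choose $r$, and then $\sigma_0$ as in Lemma 4, so small that

$$
\max_{x\in\mathcal O_r}\|\nabla f(x)\|+\sigma_0<\tfrac12\alpha\lambda_{\max}(H)-\epsilon.\tag{17}
$$

Suppose that some trajectory in $\mathcal B$ satisfies the conclusions of Lemma 2. By Lemma 3, every nonempty fiber $\Omega_v$ contains $(0,0)$ and has

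$$
H\preceq2P(v)^{-1}.\tag{18}
$$

Let $\mathcal A$ be the set of states from which every frozen path with noise in $\Xi$ has $x\in\mathcal O_r$ at all times. This set is closed and absorbing. All frozen orbits in a trap are bounded, so Lemma 4 gives $(0,0,v)\in\mathcal A$ whenever $\Omega_v$ is nonempty. By two-step reachability, $(x,x^-,v)\in\mathcal A$ for all $(x,x^-)$ near $(0,0)$ as well.

From any state in $\Omega$, the closure of the reachable pairs is a trap, so it contains $(0,0)$. Since $\Xi$ is the support of the noise, the frozen chain enters $\mathcal A$ from that state with positive probability.

Let $\mu$ be a weak limit of the empirical measures along times $T_n$. It is supported on $\Omega$ and invariant for the frozen transition kernel $\mathsf K$. Because $\mathcal A$ is absorbing,

$$
\mu(\mathcal A)=\mu(\mathcal A)+\int_{\Omega\setminus\mathcal A}\mathsf K^j(Z,\mathcal A)\,d\mu(Z)\qquad\text{for every }j\ge1.
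$$

For each $Z\in\Omega$ the integrand is positive for some $j$, so $\mu(\mathcal A)=1$.

Every component of $v_T$ is at most $\frac1T\sum_{t<T}(\|\nabla f(x_t)\|+\sigma)^2$. By (17), any limit point $v$ of $v_{T_n}$ therefore has $\epsilon+\sqrt{v_i}<\frac12\alpha\lambda_{\max}(H)$ in every coordinate $i$. This means that $2P(v)^{-1}\prec\lambda_{\max}(H)I$, contradicting (18). Hence $\mathbb P(\mathcal B)=0$. ∎
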